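\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\od}{\overline{\delta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\nul}{null}

\begin{document}
\title{Optimal Weights for Distribution-aware $\ell_1$ Analysis Minimization Are NP-hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the distribution of an analysis-sparse signal in $\R^n$ is known, one would like to weight the $\ell_1$ analysis program so as to minimize the expected statistical dimension, which measures the average number of Gaussian measurements needed. We show that, for general analysis operators, this problem is hard to approximate at all. For every $\varepsilon>0$ it is NP-hard to tell whether some weights reduce this quantity to $\varepsilon n$ or all weights leave it at least $(1-\varepsilon)n$. This holds for invertible operators and independent Bernoulli--Gaussian analysis coefficients. With dependent coefficients, it holds for total variation on a tree and for tight frames of redundancy at most four. For highly redundant, ill-conditioned operators in any fixed dimension $n\ge800$, it is NP-hard to tell whether some weights succeed with probability $0.99$ from two measurements or all weights fail with probability $0.99$ from $n-1$. The problem becomes tractable when failures are very rare. For any operator with $p$ rows, suppose that some positive weights fail with probability at most $\eta/(200p)$. Then one convex quadratic program, built from $20p/\eta$ training samples, returns with probability at least $0.8$ weights that fail with probability at most $\eta$, using the same number of measurements.
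\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing recovers a structured vector $\bm x\in\R^n$ from $m<n$ linear measurements $\bm y=\bm{Ax}$ \cite{crt}. In the synthesis model, $\bm x$ is a combination of a few columns of a dictionary. In the analysis model \cite{cenr,nam}, one is given an operator $\Om=[\bm\omega_1,\dots,\bm\omega_p]^T\in\R^{p\times n}$, and many entries of $\Om\bm x$ vanish. Finite differences and redundant wavelet transforms are the usual examples.

Often $\bm x$ is random and its distribution is known. This knowledge can be passed to the decoder through weights $\bm v\in[0,\infty)^p$:
\begin{align}\label{eq.P}
\mathsf P_{\Om,\bm v}:~~&\min_{\bm h\in\R^n}F_{\bm v}(\bm h):=\sum_{i=1}^p v_i|\bm\omega_i^T\bm h|\nonumber\\
&\text{s.t.}~~\bm{Ah}=\bm y .
\end{align}
For Gaussian $\bm A$, the number of measurements that \eqref{eq.P} needs is located by the statistical dimension of a descent cone \cite{almt}. Write $\od(\bm v)$ for its mean over $\bm x$. Takbiri and Daei \cite{td} posed the problem of choosing $\bm v$ to minimize $\od(\bm v)$ for general $\Om$, including coherent and redundant operators. They minimize an explicit upper bound that involves the support probabilities $\beta_i=\mathbb P(\bm\omega_i^T\bm x\ne0)$ and the expected signs. On numerical evidence, they call the resulting weights near-optimal.

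This raises a question: can any efficient rule be proved near-optimal for all operators? We show that, under standard complexity assumptions, none can. No efficient rule can promise to save even one percent of the $n$ measurements on every instance where the best weights save ninety-nine percent.

\subsection{Contributions, Prior Arts and Key Differences}
For $\Om=\bm I$, weights based on the statistical dimension were derived in \cite{flinth} from deterministic support information, and in \cite{diaz} from a signal distribution. The latter work introduced the objective $\od$.

For general $\Om$, the weights of \cite{daei} minimize a bound that depends on the condition number. The bound of \cite{genzel} uses the Gram matrix of $\Om$ instead, and \cite{td} averages a weighted version of it. These designs optimize upper bounds and do not control the distance to $\inf_{\bm v}\od(\bm v)$.

Known hardness results concern other tasks. These include finding sparse solutions \cite{natarajan,ak,fkt}, certifying a given measurement matrix \cite{tp}, projecting onto cosparse vectors \cite{tgp}, and tuning the Lasso parameter on worst-case validation data \cite{sharma}. In our problem the measurements are Gaussian, and the quality of any given $\bm v$ is easy to estimate. In \cite{kkmr}, signal distributions are built on which \emph{every} invertible preconditioning of basis pursuit fails. Here good weights may exist, and the difficulty is to find them. Generalization bounds for learning fused Lasso weights appear in \cite{le}.

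Our contributions are as follows.
\begin{enumerate}
\item It is NP-hard to distinguish $\inf\od\le\varepsilon n$ from $\inf\od\ge(1-\varepsilon)n$, even if $\Om$ is invertible and the analysis coefficients are independent and symmetric (Theorem~\ref{thm.main}). The prior is then described by $\bm\beta$ alone.
\item With dependent coefficients, the same gap holds for total variation on a tree and for tight frames (Theorem~\ref{thm.tree}).
\item If redundancy and conditioning are unrestricted, the gap widens to $3$ versus $n-1$ in every fixed dimension $n\ge800$ (Theorem~\ref{thm.fixed}).
\item For every operator, if some positive weights fail with probability at most $\eta/(200p)$, convex programming finds weights that fail with probability at most $\eta$, with no extra measurements (Theorem~\ref{thm.learn}).
\end{enumerate}
We know of no earlier hardness result for this design problem. Several tools are borrowed. The passage from Label Cover to sparse solutions of linear systems follows \cite{abss,ak}, and a robust version appears in \cite{fkt}. Merging many equations by random signs is an idea used in \cite{grhalf}. Theorem~\ref{thm.fixed} starts from \cite{gr}. Theorem~\ref{thm.learn} combines the scenario method of \cite{cc} with the uniqueness condition of \cite{zyy}. The new part is the encoding of these problems in the geometry of Gaussian recovery.

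\subsection{Outline}
Section~\ref{sec.geom} recalls the convex geometry that we need. Section~\ref{sec.main} states the results and Section~\ref{sec.concl} concludes. The main proofs are in the Appendix.

\subsection{Notation}
Vectors and matrices are in bold, $[n]=\{1,\dots,n\}$, and $\bm u_{\mathcal L}$ is the restriction of $\bm u$ to the coordinates in $\mathcal L$. The vector $\bm g$ is standard Gaussian. Row $i$ is \emph{active} at $\bm x$ if $\bm\omega_i^T\bm x\neq0$. The set of active rows is $\mathcal S$, its complement is $\overline{\mathcal S}$, and $s_i=\sgn(\bm\omega_i^T\bm x)$. We write $\prob_m(\bm v)$ for the probability that $\bm x$ is the unique solution of \eqref{eq.P} when $\bm A\in\R^{m\times n}$ is standard Gaussian and independent of $\bm x$.

\section{Convex Geometry}\label{sec.geom}
\subsection{Descent Cones}
Call $\bm z\in\R^p$ \emph{admissible} for $(\bm v,\bm x)$ if $z_i=v_is_i$ on $\mathcal S$ and $|z_i|\le v_i$ on $\overline{\mathcal S}$. The subdifferential and the directional derivative of $F_{\bm v}$ are
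\begin{align}
\partial F_{\bm v}(\bm x)&=\{\Om^T\bm z:\ \bm z\text{ admissible}\},\\
F'_{\bm v}(\bm x;\bm h)&=\sum_{i\in\mathcal S}v_is_i\bm\omega_i^T\bm h+\sum_{i\in\overline{\mathcal S}}v_i|\bm\omega_i^T\bm h|.
\end{align}
As $F_{\bm v}$ is polyhedral, its descent cone at $\bm x$ is $\mathcal D=\{\bm h:F'_{\bm v}(\bm x;\bm h)\le0\}$. The polar of $\mathcal D$ is the closed cone $\bigcup_{t\ge0}t\,\partial F_{\bm v}(\bm x)$.

\subsection{Statistical Dimension and Optimality Condition}
\begin{defn}[\cite{almt,diaz}]
The statistical dimension and the expected statistical dimension are
\begin{align}
\delta(\bm v,\bm x)=\E_{\bm g}\,\mathrm{dist}^2(\bm g,\mathcal D^\circ),\qquad \od(\bm v)=\E_{\bm x}\delta(\bm v,\bm x).
\end{align}
\end{defn}
Both lie in $[0,n]$ and are unchanged when $\bm v$ is multiplied by a positive number. They depend on $\bm x$ only through the signs $s_i$. Moreover,
\begin{align}\label{eq.upper}
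\delta(\bm v,\bm x)\le\E_{\bm g}\min_{\bm z\text{ admissible}}\|\bm g-\Om^T\bm z\|_2^2 .
\end{align}
The right side is continuous in $\bm v$. Hence, in bounds obtained from \eqref{eq.upper}, zero weights can be made positive at arbitrarily small cost.

The vector $\bm x$ is the unique solution of \eqref{eq.P} exactly when $\mathcal D\cap\nul(\bm A)=\{\bm0\}$ \cite{crpw}.

\begin{thm}[{\cite[Theorem II]{almt}}]\label{thm.almt}
Fix $\bm v$, $\bm x$ and $\eta\in(0,1)$, and let $\bm A$ be standard Gaussian. Recovery has probability at least $1-\eta$ if $m\ge\delta(\bm v,\bm x)+\sqrt{8n\log(4/\eta)}$, and at most $\eta$ if $m\le\delta(\bm v,\bm x)-\sqrt{8n\log(4/\eta)}$.
\end{thm}

\section{Main Results}\label{sec.main}
\subsection{Hardness of Minimizing the Expected Sample Complexity}
Our first lemma says that one large entry of the subgradient makes all lightly weighted rows useless.

\begin{lem}\label{lem.light}
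Let $\mathcal L\subseteq[n]$, $\bm u_0\in\R^n$ and $K\ge0$. Suppose that every $\bm u\in\partial F_{\bm v}(\bm x)$ satisfies $\|(\bm u-\bm u_0)_{\mathcal L}\|_1\le K\|\bm u\|_2$. Then
\begin{align}
\delta(\bm v,\bm x)\ge|\mathcal L|-1-4K\sqrt{n\log(2n)} .
\end{align}
\end{lem}
Proof. See Appendix~\ref{app.light}.

For invertible $\Om$ and $\bm\beta\in[0,1]^n$, the \emph{Bernoulli--Gaussian prior} is the law of $\bm x=\Om^{-1}\bm d$. Here the $d_i$ are independent, and $d_i$ is standard Gaussian with probability $\beta_i$ and zero otherwise. Any other symmetric law of the nonzero values gives the same $\od$.

\begin{thm}\label{thm.main}
Fix $\varepsilon\in(0,1/2)$. Given an invertible $\Om\in\mathbb Z^{n\times n}$ with entries bounded by a polynomial in $n$, and rational $\bm\beta$, it is NP-hard to distinguish the following cases under the Bernoulli--Gaussian prior:
\begin{itemize}
\item[] \emph{Yes:} some positive $\bm v$ has $\od(\bm v)\le\varepsilon n$;
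\item[] \emph{No:} every $\bm v\ge\bm0$ has $\od(\bm v)\ge(1-\varepsilon)n$.
\end{itemize}
For every fixed $a\in(0,1)$, the problem remains NP-hard under quasi-polynomial-time reductions when the Yes bound is lowered to $n\,2^{-(\log n)^{1-a}}$.
\end{thm}
Proof. See Appendix~\ref{app.main}.

The operator consists mostly of small blocks of nearly parallel rows. In a few random blocks, most of the weight is active with one sign. This creates the large entry of Lemma~\ref{lem.light}. Additional rows can cancel the entry, but only if their weights support a solution of a given linear system. Each variable of the solution brings a small risk of creating a large entry itself. So good weights exist when the system has a sparse solution, and do not exist when all of its approximate solutions are much denser.

The phenomenon also occurs for familiar operators. The \emph{difference operator} of a graph has one row $\bm e_a-\bm e_b$ for each edge $ab$, so that $F_{\bm v}$ is a weighted total variation.

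\begin{thm}\label{thm.tree}
Fix $\varepsilon\in(0,1/2)$. Let the prior be a distribution on $\{1,2,3,4\}^n$, given by a polynomial-time sampler. It is NP-hard to distinguish the Yes case (with bound $\varepsilon n$) from the No case of Theorem~\ref{thm.main} in each of these settings:
\begin{enumerate}
\item $\Om$ is the difference operator of a tree of depth two. Here the weights in the Yes case take only the values $1$ and $2$.
\item $\Om$ is an integer tight frame with $p\le4n$.
\end{enumerate}
\end{thm}
Proof. See Appendix~\ref{app.tree}.

\begin{rem}(Finding weights)
For rational $\bm v$, one can estimate $\od(\bm v)$ to within $\varepsilon n/10$ by sampling $(\bm x,\bm g)$ and solving convex quadratic programs. Suppose that a randomized polynomial-time algorithm returned weights with $\od\le(1-2\varepsilon)n$ on all Yes instances. It would then decide the problem, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no upper bound on $\od$ can therefore be both accurate for all operators and efficiently minimizable.
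\end{rem}

\begin{rem}(Recovery probabilities)
Apply either theorem with $\varepsilon^2/4$ in place of $\varepsilon$. For large $n$, Markov's inequality and Theorem~\ref{thm.almt} give $\prob_{\lceil\varepsilon n\rceil}(\bm v)\ge1-\varepsilon$ for some $\bm v$ in the Yes case. They give $\prob_{\lfloor(1-\varepsilon)n\rfloor}(\bm v)\le\varepsilon$ for all $\bm v$ in the No case.
\end{rem}

When $p\gg n$ is allowed, the gap covers nearly the whole range of $\od$.

\begin{thm}\label{thm.fixed}
Fix $n\ge800$. The input is a rational $\Om\in\R^{p\times n}$, written in binary, and a list of nonzero rational signals carrying the uniform prior. It is NP-hard to distinguish:
\begin{itemize}
\item[] \emph{Yes:} some positive $\bm v$ has $\od(\bm v)\le3$ and $\prob_2(\bm v)\ge0.99$;
\item[] \emph{No:} every $\bm v\ge\bm0$ has $\od(\bm v)\ge n-1$ and $\prob_{n-1}(\bm v)\le0.01$.
\end{itemize}
\end{thm}
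Proof. See Appendix~\ref{app.fixed}.

\begin{rem}(Optimality of the gap)
For $\bm x\ne\bm0$, the descent cone contains the ray through $-\bm x$, so $\delta\ge1/2$. Arbitrary weights are thus within a factor $2n$ of optimal. By Theorem~\ref{thm.fixed}, approximating $\inf\od$ within a factor below $(n-1)/3$ is NP-hard. The operators in that theorem have entries of exponentially different sizes.
\end{rem}

\subsection{Near-optimal Weights When Failures Are Rare}
The good weights in our reductions give up on a small fraction of the signals. We now show that hardness requires this. In this subsection $(\bm x,\bm A)$ may have any joint law. The \emph{failure probability} of $\bm v$ is the probability that $\bm x$ is not the unique solution of \eqref{eq.P}.

If $\nul(\bm A)\cap\nul(\Om_{\overline{\mathcal S}})\ne\{\bm0\}$, put $\mathcal K(\bm x,\bm A)=\emptyset$. Otherwise, let $\mathcal K(\bm x,\bm A)$ be the polyhedron of all $\bm v\ge\bm1$ for which there are $\bm z,\bm w$ with
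\begin{align}\label{eq.K}
&\Om^T\bm z=\bm A^T\bm w,\qquad z_i=v_is_i~~(i\in\mathcal S),\nonumber\\
&|z_i|\le v_i-1~~(i\in\overline{\mathcal S}).
\end{align}
Algorithm~\ref{alg} is a single convex quadratic program with $O(N(p+m))$ variables.

\begin{algorithm}[t]
\caption{Weights from training samples}\label{alg}
\begin{algorithmic}[1]
\Require $\Om$, $\eta\in(0,1)$, a sampler for $(\bm x,\bm A)$
\State Draw $N=\lfloor20p/\eta\rfloor$ independent pairs $(\bm x_j,\bm A_j)$.
\State \textbf{Output} the point $\widehat{\bm v}$ of least $\ell_2$ norm in $\bigcap_j\mathcal K(\bm x_j,\bm A_j)$, or $\bm 1$ if this set is empty.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.learn}
Let $\Om$ be arbitrary. Suppose that some positive weights have failure probability at most $\eta/(200p)$. Then, with probability at least $0.8$, the output of Algorithm~\ref{alg} has failure probability at most $\eta$.
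\end{thm}

\begin{cor}\label{cor}
Let $\eta\in(0,1/2)$. Suppose that some positive $\bm v$ has $\delta(\bm v,\bm x)\le\delta_0$ except with probability $\eta/(400p)$. Run Algorithm~\ref{alg} with Gaussian matrices having $m=\lceil\delta_0+\sqrt{8n\log(1600p/\eta)}\rceil$ rows. With probability at least $0.8$,
\begin{align}
\od(\widehat{\bm v})\le\delta_0+2\eta n+O\big(\sqrt{n\log(p/\eta)}\big).
\end{align}
\end{cor}
Proof. See Appendix~\ref{app.learn} for both statements.

Thus an exceptional set of signals whose probability is a small multiple of $1/p$ is harmless. By the last part of Theorem~\ref{thm.main} and Markov's inequality, an exceptional set of probability $2^{-(\log p)^{1-a}}$ already makes the problem hard, unless NP has quasi-polynomial-time algorithms.

\begin{rem}(Number of training samples)
For general measurement ensembles and $\eta\le1/4$, the order $p/\eta$ is necessary. Take $\Om=\bm I_p$, and let $\nul(\bm A)$ be spanned by the indicators of $p/3$ disjoint triples. Hide a uniformly random pair in each triple. Let $\bm x=\bm0$ with probability $1-4\eta$, and otherwise let $\bm x$ be the indicator of a random hidden pair.

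Positive weights recover a pair exactly when the third weight of its triple exceeds the sum of the other two. So some weights never fail, while any weights recover at most one pair per triple. With $p/(200\eta)$ samples, the expected fraction of triples seen is at most $0.06$. Any learner therefore recovers an expected fraction below $0.4$ of the hidden pairs. Failure probability $\eta$ requires a fraction $3/4$, which by Markov's inequality has probability below $0.54$.
\end{rem}

\section{Conclusion}\label{sec.concl}
For general analysis operators, it is NP-hard to decide whether weighting can save almost all measurements or almost none. This holds with independent coefficients and invertible operators. With dependent coefficients, it holds for trees and tight frames. Convex programming does find good weights when some weights work for all but a small multiple of $1/p$ of the signals. Our hardness results are worst-case over operators, and do not cover orthonormal bases or any one fixed wavelet transform. A guarantee for a rule such as that of \cite{td} will have to use special properties of the operator or of the prior.

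\appendix
\subsection{Proof of Lemma~\ref{lem.light}}\label{app.light}
Let $\bm g'$ be the component of $\bm g_{\mathcal L}$ orthogonal to $(\bm u_0)_{\mathcal L}$. The projection of $\bm g$ onto $\mathcal D^\circ$ has the form $t\bm u$, with $\bm u\in\partial F_{\bm v}(\bm x)$, $t\ge0$ and $t\|\bm u\|_2\le\|\bm g\|_2$. Therefore
\begin{align*}
\|\bm g-t\bm u\|_2^2&\ge2\langle\bm g',(\bm g-t\bm u)_{\mathcal L}\rangle-\|\bm g'\|_2^2\\
&=\|\bm g'\|_2^2-2t\langle\bm g',(\bm u-\bm u_0)_{\mathcal L}\rangle\\
&\ge\|\bm g'\|_2^2-2K\|\bm g\|_2\|\bm g'\|_\infty .
\end{align*}
We have $\E\|\bm g'\|_2^2\ge|\mathcal L|-1$. Each $g_i'$ is a centered Gaussian of variance at most one, so $\E\exp(g_i'^2/4)\le\sqrt2$. Jensen's inequality gives $\E\|\bm g'\|_\infty^2\le4\log(2n)$. The Cauchy--Schwarz inequality completes the proof.\hfill$\square$

\subsection{A Hard Family of Linear Systems}
A Label Cover instance has a bipartite graph $(U,W,E)$, in which all vertices of $U$ have the same positive degree, and two alphabets of size at most $\Sigma$. Each edge $e$ has a map $\pi_e$ from the left alphabet to the right one. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$.

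We use the following consequence of the PCP and parallel repetition theorems \cite{almss,raz}. For every integer $\ell\ge1$, a SAT formula of size $N_0$ can be converted to such an instance in time $N_0^{O(\ell)}$. If the formula is satisfiable (Yes), some labeling satisfies all edges. Otherwise (No), every labeling satisfies less than a fraction $2^{-\ell}$ of them.

\begin{lem}\label{lem.sys}
For $\Gamma\ge2$, one can compute in time $N_0^{O(\log\Gamma)}$ a $\{0,\pm1\}$ matrix $\bm B$ with $N$ columns, a $\{0,1\}$ vector $\bm b$, and positive integers $k\le N$ and $1/\tau\le N_0^{O(\log\Gamma)}$, such that:
\begin{itemize}
\item[] \emph{Yes:} some $\bm y^\star\in\{0,1\}^N$ with $k$ ones solves $\bm{By}^\star=\bm b$;
\item[] \emph{No:} every $\bm y\in\R^N$ with $\|\bm{By}-\bm b\|_\infty\le\tau$ has more than $\Gamma k$ entries of magnitude at least $\tau$.
\end{itemize}
\end{lem}
\begin{proof}
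Take $\ell=\lceil\log_2(2\Gamma)\rceil$. By replicating all vertices of $U$ equally often, assume $|W|\le|U|$. Use one variable for each vertex and label, with the equations
\[
\sum_b y_{w,b}=1,\qquad\sum_{a:\pi_e(a)=b}y_{u,a}=y_{w,b}
\]
for all $w$, all edges $e=(u,w)$ and all $b$. Put $k=|U|+|W|$ and $\tau=1/(4\Sigma^2)$. In the Yes case, take the indicator of a perfect labeling.

In the No case, let $\bm y$ solve the equations to within $\tau$. Give each $w$ a label $b_w$ with $|y_{w,b_w}|\ge3/(4\Sigma)$, and let $L_u=\{a:|y_{u,a}|\ge\tau\}$. For each edge $e=(u,w)$, the second equation yields some $a\in L_u$ with $\pi_e(a)=b_w$. Labeling each $u$ uniformly from $L_u$ satisfies an expected fraction of at least
\[
\frac1{|U|}\sum_u\frac1{|L_u|}\ge\frac{|U|}{\sum_u|L_u|}
\]
of the edges. Hence $\sum_u|L_u|>2\Gamma|U|\ge\Gamma k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{app.main}
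Fix an odd $q=2j+1\ge3$ and an integer $R\ge q$. We build an instance such that
\begin{align}\label{eq.gap}
\text{Yes: }&\od(\bm v)\le12q^2n/\sqrt R\text{ for some positive }\bm v,\nonumber\\
\text{No: }&\od(\bm v)\ge(1-4/q)n\text{ for all }\bm v\ge\bm0 .
\end{align}
Put $X=q^22^j$, $r=R(2^qX)^2$ and $\Gamma=120rR^2$, and apply Lemma~\ref{lem.sys}. Then set
\begin{align*}
&G=6N+1,\quad\rho=2rGR^2,\quad J=X\rho^{j+1},\\
&n=qJ+rG,\quad M=6n^2/\tau,\quad\mu=1/\big\lceil\sqrt{15rkR}\,\big\rceil .
\end{align*}
Note that $15rk\mu^2\le1/R$ and $\Gamma k\mu^2/2\ge R$.

\emph{Construction.} There are $J$ \emph{blocks}, split into $r$ \emph{classes} of equal size. Each block has its own coordinate vectors $\bm e_0,\dots,\bm e_{q-1}$ and the $q$ rows
\[
\bm e_1+M\bm e_0,\ \dots,\ \bm e_{q-1}+M\bm e_0,\ M\bm e_0 .
\]
Each of these rows is active with probability $1/\rho$.

Each class also has a \emph{gadget}, with $G$ rows and $G$ coordinates of its own. One row is called the \emph{link}. The others form three pairs for each variable $i\in[N]$. Write the entries of $\bm z$ on these rows as $\bm z_{\rm g}=(z_0,(z_{ic},z'_{ic})_{i\in[N],c\in[3]})$, where $z_0$ belongs to the link. Define an integer matrix $\bm T$ by
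\[
\bm{Tz}_{\rm g}=\big(\bm{By}-z_0\bm b,\ (z_{ic}-z'_{ic})_{i,c}\big),\quad y_i=\sum_{c=1}^3z_{ic}.
\]
On the gadget's own coordinates, its rows form the matrix $\bm I+M^2\bm T^T\bm T$. In addition, the link has the entry $-M$ at coordinate $0$ of every block in the class. The link is never active. Every other gadget row is active with probability $\mu$.

The matrix $\Om$ is block triangular with invertible diagonal blocks, and its entries are polynomially bounded integers. On a block and on the gadget of its class, $\bm u=\Om^T\bm z$ equals
\begin{align}
\bm u_{\rm block}&=\Big(M\Big(\sum_{i=1}^qz_i-z_0\Big),z_1,\dots,z_{q-1}\Big),\label{eq.block}\\
\bm u_{\rm g}&=\bm z_{\rm g}+M^2\bm T^T\bm{Tz}_{\rm g}.\label{eq.gadget}
\end{align}
Here $z_1,\dots,z_q$ belong to the rows of the block. Expanding the square in \eqref{eq.gadget} gives $\|\bm u\|_2\ge M\|\bm{Tz}_{\rm g}\|_2$.

\emph{Yes case.} Let $\lambda=R^{1/4}$. Call variable $i$ \emph{used} if $y_i^\star=1$. Give weight $0$ to the rows of unused variables, and weight $\lambda$ to all other rows. Call a block \emph{critical} if it has at least $j+1$ active rows. This has probability at most $2^qX/J$. Call $\bm x$ \emph{good} if:
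\begin{enumerate}
\item no block has $j+2$ or more active rows;
\item no class has two critical blocks;
\item in no gadget does a used variable have two or more active rows.
\end{enumerate}
These conditions fail with probabilities at most $2^qX/\rho$, $(2^qX)^2/r$ and $15rk\mu^2$. Each of these is at most $1/R$.

Let $\bm x$ be good. In a block with $a$ active rows, the admissible values of $\sum_iz_i$ form an interval of radius $(q-a)\lambda$, whose center has magnitude at most $a\lambda$. This interval contains $[-\lambda,\lambda]$ if $a\le j$, and meets it if $a=j+1$. So each class has a value $z_0\in[-\lambda,\lambda]$ that all its blocks can attain. Take $z_0=0$ if the class has no critical block.

We next extend $z_0$ to an admissible $\bm z_{\rm g}$ with $\bm{Tz}_{\rm g}=\bm0$. Give both rows of each pair the same value. If a used variable has an active row, with forced value $\pm\lambda$, give its pair that value and the other two pairs the values $\mp\lambda$ and $z_0$. If it has no active row, use $0,0,z_0$. Unused variables get zeros. Then $\bm y=z_0\bm y^\star$, as required. By \eqref{eq.gadget}, the gadgets contribute at most $rG(1+\lambda^2)\le n/R$ to \eqref{eq.upper}.

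Call a block \emph{quiet} if it has no active row and its class has no critical block. A block fails to be quiet with probability at most $q/\rho+2^qX/r\le2/R$. In such a block, fix admissible values with $\sum_iz_i=z_0$. By \eqref{eq.block}, it contributes at most $q(1+\lambda^2)$.

In a quiet block, let $\bm g\in\R^q$ be its part of the Gaussian vector. If $\|\bm g\|_1\le\lambda$, take $z_i=g_i$ for $1\le i<q$ and $z_q=g_0/M-\sum_{i=1}^{q-1}g_i$. This is admissible and gives $\bm u_{\rm block}=\bm g$. Otherwise take zeros. The contribution is at most
\[
\E\|\bm g\|_2^2\|\bm g\|_1^2/\lambda^2\le q\,\E\|\bm g\|_2^4/\lambda^2\le3q^3/\lambda^2 .
\]
Using $\delta\le n$ when $\bm x$ is not good, we obtain
\[
\od\le\frac{4n}R+J\Big(\frac{2q(1+\sqrt R)}R+\frac{3q^3}{\sqrt R}\Big)\le\frac{11q^2n}{\sqrt R}.
\]
Making the zero weights slightly positive gives the first line of \eqref{eq.gap}.

\emph{No case.} Fix $\bm v\ge\bm0$, and rank the blocks by their largest weight. Call the first $J/q$ blocks \emph{top} blocks, and let $\theta$ be the largest weight in the last of them. Let $\mathcal L$ consist of the coordinates $1,\dots,q-1$ of all the other blocks. Then $|\mathcal L|\ge(q-2)J$, and every subgradient has $\|\bm u_{\mathcal L}\|_1\le n\theta$. We claim that, with probability at least $1-e^{-q}$,
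\begin{align}\label{eq.large}
\|\bm u\|_2\ge M\tau\theta/6=n^2\theta\quad\text{for all }\bm u\in\partial F_{\bm v}(\bm x).
\end{align}
We may assume $\theta>0$. Call a variable of a gadget \emph{heavy} if one of its three unprimed rows has weight at least $\tau\theta/6$.

Suppose first that some gadget has more than $\Gamma k$ heavy variables. Choose such a row for each of them. With probability $\mu^2/2$, this row and its partner are active with opposite signs. That forces $|z_{ic}-z_{ic}'|\ge\tau\theta/6$, and hence \eqref{eq.large}. These events are independent, so one of them occurs with probability at least $1-e^{-R}\ge1-e^{-q}$.

Suppose now that no gadget has more than $\Gamma k$ heavy variables. In a given top block, the $j+1$ rows of largest weight are all active with a common sign with probability $2^{-j}\rho^{-j-1}$. This happens in some top block with probability at least $1-\exp(-X2^{-j}/q)=1-e^{-q}$. Order the weights of that block as $v_1\ge\dots\ge v_q$. Every admissible $\bm z$ satisfies
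\[
\Big|\sum_{i=1}^qz_i\Big|\ge v_1+\sum_{i=2}^{j+1}(v_i-v_{i+j})\ge\theta .
\]
Consider the gadget of its class. If $|z_0|\le\theta/2$, then \eqref{eq.block} gives $\|\bm u\|_2\ge M\theta/2$. If $|z_0|>\theta/2$, every variable that is not heavy has $|y_i|<\tau\theta/2<\tau|z_0|$. Lemma~\ref{lem.sys}, applied to $\bm y/z_0$, then gives $\|\bm{By}-z_0\bm b\|_\infty>\tau\theta/2$. So $\|\bm u\|_2\ge M\tau\theta/2$. This proves the claim.

When \eqref{eq.large} holds, Lemma~\ref{lem.light} applies with $\bm u_0=\bm0$ and $K=1/n$. Since $rG+5\le J$, it yields
\[
\delta(\bm v,\bm x)\ge(q-2)J-5\ge n-3J\ge(1-3/q)n .
\]
As $e^{-q}\le1/q$, the second line of \eqref{eq.gap} follows.

\emph{Choice of parameters.} Take $q\ge4/\varepsilon$. For fixed $q$, the instance has size polynomial in $R$ and in the size of the linear system. A large constant $R$ gives the first assertion. For the second, take $R=2^{\lceil(\log N_0)^c\rceil}$ with $c/(c+1)>1-a$. The reduction then takes quasi-polynomial time, and $\log n=O((\log N_0)^{c+1})$. Hence $12q^2/\sqrt R\le2^{-(\log n)^{1-a}}$ for large $N_0$.\hfill$\square$

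\subsection{Proof of Theorem~\ref{thm.tree}}\label{app.tree}
We first compress the linear system into one random equation with coefficients $\pm1$.

\begin{lem}\label{lem.sign}
Fix an integer $R\ge2$. From a SAT formula, one can compute in polynomial time a sampler for $\bm s\in\{\pm1\}^G$ and a number $\tau'>0$, with $G$ and $1/\tau'$ polynomially bounded, such that:
\begin{itemize}
\item[] \emph{Yes:} some $\bm V\in\{1,2\}^G$ has $\mathbb P(\langle\bm s,\bm V\rangle\ne0)\le1/R$;
\item[] \emph{No:} for every $\bm V\ge\bm0$, each of the two events $\pm\langle\bm s,\bm V\rangle\ge\tau'\|\bm V\|_1$ has probability at least $1/16$.
\end{itemize}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem.sys} with $\Gamma=R^2$. Take variables $\bm w=(h,(w_i,w_i')_{i\in[N]})$ and put $y_i=w_i-h$. The \emph{residuals} are the entries of $\bm{By}-h\bm b$ and the numbers $w_i+w_i'-3h$. Select each $i\in[N]$ independently with probability $1/(kR)$. Let $\phi(\bm w)$ be the sum of all residuals and all selected $y_i$, each multiplied by an independent random sign. This is a linear form whose integer coefficients are bounded by a polynomially large integer $C\ge2$.

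In the Yes case, take $h=1$, $w_i=1+y_i^\star$ and $w_i'=2-y_i^\star$. Then $\phi(\bm w)=0$ with probability at least $1-1/R$.

In the No case, we claim that every $\bm w\ge\bm0$ satisfies
\begin{align}\label{eq.phi}
\mathbb P\big(|\phi(\bm w)|\ge\tau\|\bm w\|_\infty/4\big)\ge1/4 .
\end{align}
A sum with independent random signs is at least as large in magnitude as any given term with probability at least $1/2$. Let $E$ be the largest absolute residual, so that $\|\bm w\|_\infty\le3h+E$. If $E\ge\tau h$, then $E\ge\tau\|\bm w\|_\infty/4$ and \eqref{eq.phi} follows. Otherwise $h>0$, $\|\bm w\|_\infty\le4h$, and more than $R^2k$ indices have $|y_i|\ge\tau h$. One of them is selected with probability at least $1-e^{-R}\ge1/2$. This again gives \eqref{eq.phi}.

Now replace each variable by $2C$ copies arranged in a cycle, so that $G=2C(2N+1)$. Draw $\bm s$ in one of two equally likely ways.
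\begin{itemize}
\item Draw $\phi$. A variable with coefficient $c$ gets $C+c$ plus signs and $C-c$ minus signs on its copies.
\item On each cycle, choose one of the two perfect matchings at random. Give each matched pair opposite signs, in an independent random order.
\end{itemize}
Finally, multiply $\bm s$ by an independent random sign. The Yes claim follows by making all copies of a variable equal.

For the No claim, put $\Delta=\tau\|\bm V\|_\infty/(8G^2)$. If two neighboring copies differ by at least $\Delta$, the second way yields $|\langle\bm s,\bm V\rangle|\ge\Delta$ with overall probability at least $1/8$. Otherwise, let $\bm w$ list one copy of each variable. Then $\|\bm w\|_\infty\ge\|\bm V\|_\infty/2$. In the first way,
\[
|\langle\bm s,\bm V\rangle|\ge2|\phi(\bm w)|-G^2\Delta .
\]
By \eqref{eq.phi}, this is at least $\tau\|\bm V\|_\infty/8\ge\Delta$ with overall probability at least $1/8$. Take $\tau'=\tau/(8G^3)$ and use the final random sign.
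\end{proof}

\emph{Construction.} Assume without loss of generality that $\varepsilon$ is rational. Choose rational constants $\lambda,\beta>0$ and integers $Q,R\ge2$, in this order, so that $\varepsilon Q/4$ is an integer and each of
\[
24/\lambda^2,\quad\beta(1+4\lambda^2),\quad e^{-\varepsilon Q\beta/64},\quad Q/R
\]
is less than $\varepsilon/4$. Apply Lemma~\ref{lem.sign}. The tree has a root joined to $Q$ hubs. Each hub has $D$ leaves, split into $G$ equal groups, and we call a hub with its leaves a \emph{star}. Here $D\ge Q$ is a polynomially large multiple of $G$ such that $2D$ is a perfect square. Thus $n=QD+Q+1$.

The signal equals $4$ at the root and $2$ at each hub. Each star is independently \emph{excited} with probability $\beta$. An excited star draws its own $\bm s$ and has the value $2+s_a$ on its $a$th group. All other leaves have the value $2$.

For the tight frame, append to the difference operator a row $\bm e_a+\bm e_b$ for each edge, a row $\sqrt{2D}\,\bm e_a$ for each leaf $a$, and $2(D+1-Q)$ copies of $\bm e_{\rm root}$. Then $\Om^T\Om=2(D+1)\bm I$ and $p\le4n$. The appended rows and the edges at the root are always active, with fixed signs.

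\emph{Yes case.} Give weight $V_a$ to the edges of each $a$th group, weight $1$ to the root edges, and weight $0$ to any appended rows. Multiply all weights by $\lambda$ and use \eqref{eq.upper}. With probability at least $1-Q/R$, every excited star has $\langle\bm s,\bm V\rangle=0$. Its leaf edges then cancel at the hub, and its leaves contribute at most $D(1+4\lambda^2)$.

In a star that is not excited, let $c_i$ be $g_i$ clipped to $[-\lambda/2,\lambda/2]$, and let $\bar c$ be the mean of the $c_i$ over its leaves. On the row $\bm e_i-\bm e_{\rm hub}$, take $z_i=c_i-\bar c$. These values are admissible and cancel at the hub. The leaves contribute at most
\[
2D\,\E(g_i-c_i)^2+2D\,\E\bar c^2\le24D/\lambda^2+2 .
\]
The hubs and the root contribute a constant. For large $D$, the total gives $\od<\varepsilon n$. The appended rows can then be given small positive weights.

\emph{No case.} Fix $\bm v\ge\bm0$. The root edges and any appended rows add to every subgradient a vector $\bm u_0$ that does not depend on $\bm x$. Rank the stars by the total weight of their leaf edges. Call the first $\varepsilon Q/4$ of them \emph{top} stars, and let $\theta$ be the total for the last of these. Let $\mathcal L$ be the set of leaves of the other stars. Every subgradient satisfies $\|(\bm u-\bm u_0)_{\mathcal L}\|_1\le Q\theta$.

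For a top star, let $\bm V$ list the total weights of its groups. If the star is excited, the hub entry of every subgradient is $(\bm u_0)_{\rm hub}-\langle\bm s,\bm V\rangle$. By Lemma~\ref{lem.sign}, with probability at least $\beta/16$ the star is excited and this entry has magnitude at least $\tau'\theta$. This occurs for some top star with probability at least $1-\varepsilon/4$. Lemma~\ref{lem.light} then applies with $K=Q/\tau'$ and gives
\[
\delta\ge(1-\varepsilon/4)QD-1-4(Q/\tau')\sqrt{n\log(2n)} .
\]
For polynomially large $D$, this is at least $(1-\varepsilon/2)n$. Hence $\od(\bm v)\ge(1-\varepsilon)n$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm.fixed}}\label{app.fixed}
We use the following theorem of Guruswami and Raghavendra \cite{gr}. Fix $\varepsilon_0>0$, and consider systems of linear equations with integer coefficients and three variables per equation. It is NP-hard to distinguish those in which a fraction $1-\varepsilon_0$ of the equations can be satisfied (Yes) from those in which no real assignment satisfies more than half (No).

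Call a quantity \emph{controlled} if its magnitude has a bound $2^{P}$, where $P$ is a fixed polynomial in the input length. Cramer's rule gives two facts. A consistent subsystem has a controlled solution. An inconsistent subsystem has an integer combination, with controlled coefficients, that reads $0=c$ for an integer $c\ne0$. By the second fact, there is a controlled $\Theta_0$ such that any subsystem solvable to within $1/\Theta_0$ is consistent.

Put $r=\lfloor(n-3)/16\rfloor$ and $\varepsilon_0=1/(200nr)$.

\emph{Step 1: a test in $\R^5$.} Index the variables $X_i$ by positive integers, and let $\bm\nu(i)=(1,i,i^2,i^3)$. Consider an equation $e$ that reads $a_iX_i+a_jX_j+a_kX_k=b$, with $i,j,k$ distinct. The vectors $\bm\nu(0),\bm\nu(i),\bm\nu(j),\bm\nu(k)$ form a basis of $\R^4$. Let $\ell_e$ be the linear functional that takes the values $-b,a_i,a_j,a_k$ on them. Fix a controlled integer $\Theta\ge\max(1,\Theta_0\max_e\|\ell_e\|_2)$. We define labeled \emph{test vectors} $\bm c_a\in\R\times\R^4$:
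\begin{itemize}
\item labels $h_1,h_2,h_3$: the vectors $(-1,\Theta\bm\nu(0))$, $(-1,\bm0)$, $(-1,\bm0)$, respectively;
\item label $i$, for each variable: the two vectors $(0,\pm\Theta\bm\nu(i))$;
\item label $e$, for each equation: $(0,\pm\bm w)$, with $\bm w$ ranging over a rational basis of $\nul(\ell_e)$;
\item label $*$: $(0,\pm\bm w)$, with $\bm w$ ranging over the standard basis.
\end{itemize}
A random \emph{pattern} is one of the label sets $\{h_1,e,i,j,k\}$, $\{h_2\}$, $\{h_3\}$, each with probability $1/3$. In the first, $e$ is a uniformly random equation with variables $i,j,k$. Put $s_a=-1$ if the label of $\bm c_a$ is in the pattern, and $s_a=1$ otherwise. For weights $v_a\ge0$, the \emph{residual} is
\[
\bm\rho=(1,\bm0)+\sum_as_av_a\bm c_a .
\]
Let $\bm\sigma$ be the $\R^4$ part of $\sum_av_a\bm c_a$.

In the Yes case, take a controlled assignment that satisfies a fraction $1-\varepsilon_0$ of the equations. Give weight $1$ to $h_1,h_2,h_3$, and let the two weights with label $i$ differ by $X_i$. For each satisfied $e$, weight the vectors with label $e$ so that they cancel
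\[
\Theta\big(\bm\nu(0)+X_i\bm\nu(i)+X_j\bm\nu(j)+X_k\bm\nu(k)\big)\in\nul(\ell_e).
\]
Use the label $*$ to make $\bm\sigma=\bm0$. Finally, add $1$ to the weights of both members of every $\pm$ pair. The weights are now positive and controlled, and $\bm\rho=\bm0$ with probability at least $1-\varepsilon_0$.

In the No case, fix any weights, and say that a pattern \emph{passes} if $\|\bm\rho\|_2<1/2$. We claim that this has probability at most $5/6$. We may assume that $\{h_2\}$ and $\{h_3\}$ both pass. Then $\|\bm\sigma\|_2<1/2$. Adding the first coordinates of their residuals shows that the weight $h$ of $h_1$ exceeds $1/2$.

Define $X_i$ so that the two weights with label $i$ differ by $hX_i$. If the pattern of $e$ passes, its $\R^4$ residual is $\bm\sigma-2\bm f$ with $\|\bm f\|_2<1/2$, where
\[
\bm f\in\Theta h\big(\bm\nu(0)+X_i\bm\nu(i)+X_j\bm\nu(j)+X_k\bm\nu(k)\big)+\nul(\ell_e).
\]
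Applying $\ell_e$ shows that $\bm X$ solves $e$ to within $1/\Theta_0$. The passing equations are therefore consistent, so they make up at most half of the system. This proves the claim.

\emph{Step 2: repetition and signs.} Take $r$ independent copies of the test, in the $r$ factors of $\R^{5r}$. List the $r$-tuples of patterns, with multiplicities, as $t=1,\dots,T$, so that $t$ is uniform. By repeating the list, assume that $T$ exceeds a large constant depending on $n$. The joint residual is
\[
\bm\rho_t=\bm c_0+\sum_as_{t,a}v_a\bm c_a,
\]
where $\bm c_0$ consists of $r$ copies of $(1,\bm0)$. In the Yes case, $\bm\rho_t=\bm0$ for all but a fraction $1/(200n)$ of the $t$. In the No case, for any weights, $\|\bm\rho_t\|_2\ge1/2$ for all but a fraction $(5/6)^r$.

Number the labels by distinct integers. For a pattern $\mathcal P$, the polynomial $\prod_{l\in\mathcal P}(2(Z-l)^2-1)$ has degree at most $10$. It is negative on $\mathcal P$ and positive at all other integers. Let $\bm\xi_t\in\mathbb Z^{11r}$ list the coefficients of the $r$ polynomials of $t$. If $\bm c_a$ has label $l$, let $\bm\alpha_a$ equal $(1,l,\dots,l^{10})$ in the factor of its copy and zero elsewhere. Then $s_{t,a}=\sgn\langle\bm\alpha_a,\bm\xi_t\rangle$.

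\emph{Step 3: the operator.} Write a vector of $\R^n$ as $\bm h=(\Lambda b_0,\Lambda b_1,\bm y)$, where $\Lambda$ will be large. Split $\bm y\in\R^{n-2}$ into $y_1\in\R$, $\bm\xi\in\R^{11r}$, $\bm\zeta\in\R^{5r}$ and any remaining coordinates. The signals are
\[
\bm x_t=(\Lambda,\Lambda t,\bm y_t),\qquad\bm y_t=(t^2,\bm\xi_t,\bm0,\bm0).
\]
The rows of $\Om$ are the following linear functionals of $\bm h$:
\begin{itemize}
\item[(a)] $\gamma'\langle\bm\alpha_a,\bm\xi\rangle+\langle\bm c_a,\bm\zeta\rangle$, for each test vector;
\item[(b)] $y_1-2tb_1+t^2b_0+\langle\bm c_0,\bm\zeta\rangle\pm\gamma(y_k-y_{t,k}b_0)$, for each $t\in[T]$, each $k\in[n-2]$ and both signs;
\item[(c)] $2T^2b_0-y_1$.
\end{itemize}
We choose the positive numbers $1/\gamma$, $1/\gamma'$ and $\Lambda$ in this order, each controlled and sufficiently large. Since $n$ is fixed, the reduction takes polynomial time. Take $\gamma\le1/8$ with $\gamma\|\bm y_t-\bm y_{t'}\|_\infty<1$ for all $t,t'$.

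At $\bm x_t$, the rows (a) have the signs $s_{t,a}$, and the row (c) is positive. The rows (b) with index $t$ vanish. Those with index $t'\ne t$ exceed $(t-t')^2-1$, so they are positive.

\emph{Step 4: Yes case.} Put $W=2(n-2)(T-1)$. Use the weights $Wv_a$ on (a), $1$ on (b), and $W$ on (c). Suppose that $\bm\rho_t=\bm0$. In the signed, weighted sum of the active rows at $\bm x_t$, the terms in $y_1$, the terms in $\bm\zeta$ and the $\pm\gamma$ terms all cancel. The only remaining dependence on $\bm y$ is
\[
W\gamma'\sum_as_{t,a}v_a\langle\bm\alpha_a,\bm\xi\rangle .
\]
For small $\gamma'$, its magnitude is at most $\gamma\|\bm y\|_1$. Taken in $\pm$ pairs, the vanishing rows add at least $2\gamma\|\bm y-b_0\bm y_t\|_1$ to the directional derivative. Hence
\[
F'_{\bm v}(\bm x_t;\bm h)\ge\gamma\|\bm y\|_1-K(|b_0|+|b_1|)
\]
for a controlled $K$ that does not depend on $\Lambda$. Given any constant $\vartheta>0$, a large $\Lambda$ therefore gives
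\[
\mathcal D\subseteq\{\bm h:\|\bm y\|_2\le\vartheta\|\bm h_{\{1,2\}}\|_2\}.
\]
Since $\mathrm{dist}(\bm g,\mathcal D^\circ)$ is the supremum of $\langle\bm g,\bm h\rangle$ over $\bm h\in\mathcal D$ with $\|\bm h\|_2\le1$, we get $\delta\le\E(\|\bm g_{\{1,2\}}\|_2+\vartheta\|\bm g\|_2)^2$. This tends to $2$ as $\vartheta\to0$.

For $m=2$, write $\bm A=[\bm A_1~\bm A_2]$ with $\bm A_1$ square. Recovery can fail only if the least singular value of $\bm A_1$ is at most $\vartheta\|\bm A_2\|$. The probability of this tends to $0$. For small $\vartheta$, averaging over $t$ gives $\od\le3$ and $\prob_2\ge0.99$.

\emph{Step 5: No case.} Fix any weights, and let $w_t$ be the total weight of the rows (b) with index $t$. If all $w_t$ vanish, every descent cone contains a half-space. Then $\delta\ge n-1/2$, and recovery from $n-1$ measurements fails. So assume, after scaling, that $\sum_tw_t=1$.

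Apart from a fraction $(5/6)^r+T^{-1/2}$, every $t$ has $\|\bm\rho_t\|_2\ge1/2$ and $w_t\le T^{-1/2}$. Fix such a $t$. The $\bm\zeta$ part of any $\bm u\in\partial F_{\bm v}(\bm x_t)$ is within $2w_t\sqrt r+\gamma$ of $\bm\rho_t$. Thus $\|\bm u\|_2\ge1/4$ when $T$ is large. For large $\Lambda$, the rows (b) have norm at most $\sqrt r+2$. The subdifferential therefore has diameter at most $2(\sqrt r+2)/\sqrt T$.

Fix one subgradient $\bm u$ and put $\vartheta'=8(\sqrt r+2)/\sqrt T$. We conclude that
\[
\mathcal D\supseteq\{\bm h:\langle\bm u,\bm h\rangle\le-\vartheta'\|\bm u\|_2\|\bm h\|_2\}.
\]
As $T\to\infty$, this circular cone tends to a half-space. Its statistical dimension tends to $n-1/2$, and a uniformly random line meets it nontrivially with probability tending to $1$. Finally, $n(5/6)^r\le0.11$ for all $n\ge800$. So for large $T$ we have $\od(\bm v)\ge n-1$ and $\prob_{n-1}(\bm v)\le0.01$.\hfill$\square$

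\subsection{Proof of Theorem~\ref{thm.learn} and Corollary~\ref{cor}}\label{app.learn}
First, every $\bm v\in\mathcal K(\bm x,\bm A)$ recovers $\bm x$. Indeed, for nonzero $\bm h\in\nul(\bm A)$, \eqref{eq.K} gives
\[
F'_{\bm v}(\bm x;\bm h)\ge\langle\Om^T\bm z,\bm h\rangle+\|\Om_{\overline{\mathcal S}}\bm h\|_1=\|\Om_{\overline{\mathcal S}}\bm h\|_1>0 .
\]

Conversely, suppose that a positive $\bm v$ recovers $\bm x$. We show that $c\bm v\in\mathcal K(\bm x,\bm A)$ for all large $c$. The function $F'_{\bm v}(\bm x;\cdot)$ is positive on the unit sphere of $\nul(\bm A)$. Adding its values at $\bm h$ and $-\bm h$ shows that $\nul(\bm A)\cap\nul(\Om_{\overline{\mathcal S}})=\{\bm0\}$. By compactness, it stays positive there when the weights on $\overline{\mathcal S}$ are multiplied by some $1-\vartheta<1$. The optimality condition for these smaller weights gives $\bm z$ with $\Om^T\bm z$ in the range of $\bm A^T$, $z_i=v_is_i$ on $\mathcal S$, and $|z_i|\le(1-\vartheta)v_i$ on $\overline{\mathcal S}$. Multiplying by a large $c$ yields \eqref{eq.K}.

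Let the positive weights $\bm v^\star$ have failure probability $\eta^\star\le\eta/(200p)$. With probability at least $1-N\eta^\star\ge0.9$, they recover all $N$ training signals. Condition on this event. The training pairs are then independent samples from the law $\nu$ of $(\bm x,\bm A)$ given that $\bm v^\star$ succeeds.

Draw one more pair from $\nu$, and write $\mathcal K_1,\dots,\mathcal K_{N+1}$ for the polyhedra. Their intersection contains a multiple of $\bm v^\star$. Let $\bm v^+$ be its point of least norm. Apply Helly's theorem in $\R^p$ to these polyhedra and the convex set $\{\bm v\ge\bm1:\|\bm v\|_2<\|\bm v^+\|_2\}$. It shows that $\bm v^+$ is already the point of least norm under the constraint $\bm v\ge\bm1$ and at most $p$ of the $\mathcal K_j$. Deleting any other $\mathcal K_j$ leaves the minimizer unchanged, and so inside $\mathcal K_j$. By symmetry,
\[
\mathbb P(\widehat{\bm v}\notin\mathcal K_{N+1})\le\frac p{N+1}\le\frac\eta{20}.
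\]
By Markov's inequality, with conditional probability at least $0.9$, the failure probability of $\widehat{\bm v}$ under $\nu$ is at most $\eta/2$. Under the original law it is then at most $\eta/2+\eta^\star\le\eta$. Since $0.9^2>0.8$, this proves Theorem~\ref{thm.learn}.

For the corollary, assume $m<n$, since otherwise the bound is trivial. By Theorem~\ref{thm.almt}, the given weights fail with probability at most $\eta/(200p)$. So, with probability at least $0.8$, $\widehat{\bm v}$ fails with probability at most $\eta$. By Theorem~\ref{thm.almt} again, a signal with $\delta(\widehat{\bm v},\bm x)\ge m+\sqrt{8n\log8}$ is missed with probability at least $1/2$. Such signals therefore have probability at most $2\eta$, and
\[
\od(\widehat{\bm v})\le m+\sqrt{8n\log8}+2\eta n .\tag*{$\square$}
\]

\begin{thebibliography}{25}
\bibitem{crt} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.
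\bibitem{cenr} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell, and P.~Randall, ``Compressed sensing with coherent and redundant dictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, no.~1, pp.~59--73, 2011.
\bibitem{nam} S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, no.~1, pp.~30--56, 2013.
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, no.~3, pp.~224--294, 2014.
\bibitem{td} R.~Takbiri and S.~Daei, ``Distribution-aware $\ell_1$ analysis minimization,'' arXiv:2212.13582, 2022.
\bibitem{flinth} A.~Flinth, ``Optimal choice of weights for sparse recovery with prior information,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp.~4276--4284, 2016.
\bibitem{diaz} M.~D\'iaz, M.~Junca, F.~Rinc\'on, and M.~Velasco, ``Compressed sensing of data with a known distribution,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~45, no.~3, 2018.
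\bibitem{daei} S.~Daei, F.~Haddadi, and A.~Amini, ``Improved recovery of analysis sparse vectors in presence of prior information,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~2, pp.~222--226, 2019.
\bibitem{genzel} M.~Genzel, G.~Kutyniok, and M.~M\"arz, ``$\ell_1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?'' \emph{Appl. Comput. Harmon. Anal.}, vol.~52, pp.~82--140, 2021.
\bibitem{natarajan} B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, pp.~227--234, 1995.
\bibitem{ak} E.~Amaldi and V.~Kann, ``On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems,'' \emph{Theoret. Comput. Sci.}, vol.~209, pp.~237--260, 1998.
\bibitem{fkt} D.~Foster, H.~Karloff, and J.~Thaler, ``Variable selection is hard,'' in \emph{Proc. COLT}, 2015; arXiv:1412.4832.
\bibitem{tp} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp.~1248--1259, 2014.
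\bibitem{tgp} A.~M. Tillmann, R.~Gribonval, and M.~E. Pfetsch, ``Projection onto the cosparse set is NP-hard,'' in \emph{Proc. ICASSP}, 2014.
\bibitem{sharma} D.~Sharma, ``Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms,'' arXiv:2611.41887, 2026.
\bibitem{kkmr} J.~A. Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``Distributional hardness against preconditioned Lasso via erasure-robust designs,'' arXiv:2203.02824, 2022.
\bibitem{le} T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen, ``Provably data-driven multiple hyper-parameter tuning with structured loss function,'' arXiv:2602.02406, 2026.
\bibitem{abss} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol.~54, no.~2, pp.~317--331, 1997.
\bibitem{grhalf} V.~Guruswami and P.~Raghavendra, ``Hardness of learning halfspaces with noise,'' \emph{SIAM J. Comput.}, vol.~39, no.~2, pp.~742--765, 2009.
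\bibitem{gr} V.~Guruswami and P.~Raghavendra, ``Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers,'' \emph{ACM Trans. Comput. Theory}, vol.~1, no.~2, 2009.
\bibitem{cc} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, no.~1, pp.~25--46, 2005.
\bibitem{zyy} H.~Zhang, M.~Yan, and W.~Yin, ``One condition for solution uniqueness and robustness of both $\ell_1$-synthesis and $\ell_1$-analysis minimizations,'' \emph{Adv. Comput. Math.}, vol.~42, pp.~1381--1399, 2016.
\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, no.~6, pp.~805--849, 2012.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, pp.~501--555, 1998.
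\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~763--803, 1998.
\end{thebibliography}
\end{document}
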